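# Possible Controllability of Uncertain Linear Systems with Multiple Integral Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petersen described the possibly controllable states of a linear system whose uncertainty satisfies a single averaged integral quadratic constraint (IQC), and left the case of multiple IQCs open. This paper treats any bounded semialgebraic family of static, possibly indefinite IQCs which limits the gain of the uncertainty. A state is shown to be differentially possibly controllable exactly when an explicit convex program is feasible for every value of a frequency parameter. On short horizons $T$, the value of this program gives the possible controllability function of that state up to a constant factor. This function therefore has order $T^{-\gamma}$ with $\gamma$ rational, for both averaged and standard IQCs. For IQCs adapted to a set of uncertainty matrices, including the usual block diagonal structures, the possibly controllable set is an explicit subspace, $\gamma$ is an odd integer less than twice the state dimension, and a Kalman decomposition follows.

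## 1 Introduction

The Kalman decomposition identifies the states which can be deleted from a linear model without altering its input-output behaviour. For an uncertain model, one must ask which states can be controlled under at least one admissible uncertainty, and which remain hidden from the output under all of them. Petersen formalized these properties as possible controllability [2] and robust unobservability [3], using the averaged IQCs of [5].

For structured uncertainty, the paper [2] expresses the possible controllability function as a supremum of linear quadratic costs over Lagrange multipliers. For a single norm constraint, the papers [1,4] reduce both properties to ordinary controllability and observability tests and obtain a Kalman decomposition. Three questions are raised in [1]: whether the theory extends to multiple IQCs, whether averaging can be dispensed with, and whether structured uncertainty can be distributed among the four parts of the decomposition.

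This paper addresses all three questions, and also determines the order of the control energy. There are two main results.

Theorem 2 applies to any bounded semialgebraic family of static IQCs which implies a finite gain. It characterizes the differentially possibly controllable states by a finite dimensional convex program, whose value gives the short horizon energy up to a constant depending on the system and the state. It also shows that averaged and standard IQCs give the same states and the same order of energy. In this generality, the possibly controllable set need not be a subspace, and every rational exponent $\gamma\ge1$ occurs.

Theorem 3 applies when the IQCs are adapted to a set of matrices, in the sense of Assumption 3. This covers any number of full or repeated scalar blocks. The possibly controllable set is then a subspace, and a single switching pattern of the uncertainty achieves the optimal order of energy for all of its states. The two main theorems of [1] are recovered as the case of one full block.

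Several other lines of work are related. Invariant subspaces like those of Theorem 3 occur in the realization theory of linear fractional models [6,7] and of switched systems [8,9]; see [10] for a recent network version. Those papers do not use the IQC notion of possible controllability. Without uncertainty, the order of the short horizon energy is due to Seidman [11]; see also [12]. Steering under convex quadratic constraints on a fixed horizon is studied in [13]. Indefinite quadratic functionals arise in the study of obstructions to small-time controllability of nonlinear systems [14,15].

Our convex program combines two known ingredients: the semidefinite description of trajectory Gram matrices [16,17], and the high frequency inequality of Iwasaki, Hara and Fradkov [18]. The main step is to convert its solutions into trajectories of short duration. An individual solution need not correspond to any such trajectory, since a pure exponential can be feasible. We show that averaging solutions over one octave of the frequency parameter removes this difficulty.

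Section 2 gives the definitions and Section 3 recalls the known results. Sections 4 and 5 prepare the lower and upper bounds, which are combined in Section 6. Section 7 treats Kalman decompositions, Section 8 contains examples, and Section 9 concludes.

## 2 Problem Formulation

The system under consideration is

$$
\dot x=Ax+B_1u+B_2\xi,\qquad z=C_1x+D_1u,\qquad y=C_2x+D_2\xi. \tag{1}
$$

It has state $x\in\mathbf R^n$, control $u$ and measurement $y$. The uncertainty receives $z$ and produces $\xi$. All signals are square integrable, and a prime denotes transposition.

*System Uncertainty.* Fix a bounded set $\mathbf\Pi$ of constant symmetric matrices. Given $T>0$ and $d>0$, a finite family of solutions of (1), indexed by $i=1,\dots,q$, is *admissible* if

$$
\frac1q\sum_{i=1}^q\int_0^T\begin{bmatrix}\xi^i\\ z^i\end{bmatrix}'\Pi\begin{bmatrix}\xi^i\\ z^i\end{bmatrix}dt\le d\qquad\text{for all }\Pi\in\mathbf\Pi. \tag{2}
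$$

For averaged IQCs, $q$ is arbitrary. For standard IQCs, $q=1$. The *block diagonal case* is that in which $\xi$ and $z$ are each split into $k$ blocks and the integrands are

$$
\|\xi_j\|^2-\|z_j\|^2,\qquad j=1,\dots,k. \tag{3}
$$

The paper [1] treats (3) with $k=1$.

**Definition 1** ([1,2]). The *possible controllability function* is

$$
L_c(x_0,T)=\sup_{\epsilon>0}\ \inf\ \frac1q\sum_{i=1}^q\left[\frac{\|x^i(T)\|^2}{\epsilon}+\int_0^T\|u^i\|^2dt\right],
$$

where the infimum is over admissible families with $x^i(0)=x_0$. Put $\tilde L_c=\sup_{d>0}L_c$. The state $x_0$ is *possibly controllable on $[0,T]$* if $\tilde L_c(x_0,T)<\infty$. It is *differentially possibly controllable* if this holds for all small $T>0$. The set of such states, including the origin, is denoted $\mathcal C$.

We write $\tilde L_c^1$ for the same quantity under the additional requirements $q=1$ and $x(T)=0$. An empty infimum is $+\infty$. Clearly $\tilde L_c\le\tilde L_c^1$.

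**Definition 2** ([1,3]). Let $L_o(x_0,T)$ be the supremum of $\frac1q\sum_i\int_0^T\|y^i\|^2dt$ over admissible families with $x^i(0)=x_0$ and $u^i=0$. The *robustly unobservable set* on $[0,T]$ is

$$
\mathcal U=\{x_0:\inf_{d>0}L_o(x_0,T)=0\}.
$$

Let $\mathcal K$ be the closed convex cone of matrices $M\ge0$ such that $\operatorname{tr}(\Pi M)\le0$ for all $\Pi\in\mathbf\Pi$. The diagonal blocks of $M$ are written $M_{\xi\xi}$ and $M_{zz}$. Each result will specify which of the following assumptions it needs.

**Assumption 1.** There is a constant $\kappa$ such that $\operatorname{tr}M_{\xi\xi}\le\kappa^2\operatorname{tr}M_{zz}$ for all $M\in\mathcal K$.

**Assumption 2.** The set $\mathbf\Pi$ is semialgebraic.

Assumption 2 holds for finite families and for families parametrized by linear matrix inequalities.

*Notation.* For a subspace $\mathcal Z$, let $P_{\mathcal Z}$ be the orthogonal projection with **kernel** $\mathcal Z$. For a set of matrices $\mathbf\Delta$, let $\mathbf\Delta\mathcal Z=\sum_{\Delta\in\mathbf\Delta}\Delta\mathcal Z$.

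**Assumption 3.** There are a set of matrices $\mathbf\Delta$ containing $0$ and a constant $\kappa$ such that:

(a) every integrand in (2) is nonpositive when $\xi=\Delta z$ with $\Delta\in\mathbf\Delta$;

(b) $\operatorname{tr}(P_{\mathbf\Delta\mathcal Z}M_{\xi\xi})\le\kappa^2\operatorname{tr}(P_{\mathcal Z}M_{zz})$ for every subspace $\mathcal Z$ and every $M\in\mathcal K$.

Taking $\mathcal Z=\{0\}$ shows that Assumption 3 implies Assumption 1.

**Remark 1.** Assumption 3 holds in the following situations.

1. In the block diagonal case, take the block diagonal matrices of norm at most any fixed $\eta\in(0,1]$. Let $\mathcal Z_j$ be the projection of $\mathcal Z$ on block $j$. Then $\mathbf\Delta\mathcal Z$ is the sum of the $\xi$-blocks with $\mathcal Z_j\ne0$. Adding the constraints for the other blocks gives (b) with $\kappa=1$.

2. Some blocks may instead be repeated scalars, described by the integrands $\xi_j'Q\xi_j-z_j'Qz_j$ with $0\le Q\le I$. Such a block contributes $\mathcal Z_j$ to $\mathbf\Delta\mathcal Z$. The same argument applies with $Q=P_{\mathcal Z_j}$.

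3. Let $\mathbf\Delta$ be any bounded set containing $0$, and let $\mathbf\Pi$ consist of all matrices of norm at most one which satisfy (a). Put $\kappa=\sup\|\Delta\|$. Since $P_{\mathbf\Delta\mathcal Z}\Delta=P_{\mathbf\Delta\mathcal Z}\Delta P_{\mathcal Z}$, a positive multiple of $\operatorname{diag}(P_{\mathbf\Delta\mathcal Z},-\kappa^2P_{\mathcal Z})$ belongs to $\mathbf\Pi$. This gives (b).

## 3 Existing Results

The following theorem is the one which we extend. It is not used in the proofs.

**Theorem 1** ([1, Theorems 5 and 6]). *Consider (1)–(3) with $k=1$, and let $H(s)=C_1(sI-A)^{-1}B_1+D_1$. Then $\mathcal C$ is the controllable subspace of $(A,B_1)$ if $H\equiv0$, and that of $(A,[B_1\ B_2])$ otherwise.*

We also need three standard facts from real algebraic geometry; see [19].

- Sets obtained from semialgebraic sets by Boolean operations and real quantifiers are semialgebraic. The quantifiers can be eliminated effectively.
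- A semialgebraic family of nonempty sets has a semialgebraic selection.
- For large $\omega$, a semialgebraic function of $\omega$ has a convergent Puiseux expansion in decreasing rational powers of $\omega$ with a common denominator.

## 4 Preliminary Results on Possible Controllability

Assumption 1 is in force throughout this section. Fix positive constants

$$
a\ge\|A\|+\kappa\|B_2\|\|C_1\|,\qquad b\ge\|B_1\|+\kappa\|B_2\|\|D_1\|.
$$

### 4.1 A Family of Convex Programs

Write $\zeta=(x,u,\xi)$, and define matrices $E,F,\Lambda$ by

$$
E\zeta=x,\qquad F\zeta=Ax+B_1u+B_2\xi,\qquad\Lambda\zeta=(\xi,z).
$$

The *Gram matrix* of a trajectory on $[0,T]$ is $\operatorname{Gr}(\zeta)=\int_0^T\zeta\zeta'dt$. It satisfies

$$
E\operatorname{Gr}(\zeta)F'+F\operatorname{Gr}(\zeta)E'=x(T)x(T)'-x(0)x(0)'. \tag{4}
$$

For $\Sigma\ge0$ and a linear function $v=N\zeta$, let $\|v\|_\Sigma$ be the Frobenius norm of $N\Sigma^{1/2}$. In this notation, $\dot x$ stands for $F\zeta$. When $\Sigma$ is a Gram matrix, $\|v\|_\Sigma$ is the $\mathbf L_2$ norm of the signal $v$.

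For $\omega>0$, define $\ell(x_0,\omega)$ to be the infimum of $\|u\|_\Sigma^2$ over all $\Sigma\ge0$ satisfying

$$
E\Sigma F'+F\Sigma E'=-x_0x_0', \tag{5a}
$$

$$
\omega^2E\Sigma E'\le F\Sigma F', \tag{5b}
$$

$$
\Lambda\Sigma\Lambda'\in\mathcal K. \tag{5c}
$$

This is a semidefinite program when $\mathbf\Pi$ is finite. Its feasible set shrinks as $\omega$ increases.

Condition (5c) alone gives

$$
\|\xi\|_\Sigma\le\kappa\|z\|_\Sigma,\qquad\|\dot x\|_\Sigma\le a\|x\|_\Sigma+b\|u\|_\Sigma. \tag{6}
$$

For any matrix $P$, conditions (5a), (5b) and the Cauchy–Schwarz inequality give

$$
\omega\|Px\|_\Sigma\le\|P\dot x\|_\Sigma,\qquad\|Px_0\|^2\le\frac2\omega\|P\dot x\|_\Sigma^2. \tag{7}
$$

Consequently, for $\omega>a$ and feasible $\Sigma$,

$$
\|\dot x\|_\Sigma\le\frac{b\|u\|_\Sigma}{1-a/\omega},\qquad\ell(x_0,\omega)\ge\frac{\omega(1-a/\omega)^2}{2b^2}\|x_0\|^2. \tag{8}
$$

### 4.2 A Lower Bound for the Possible Controllability Function

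We use the elementary inequality

$$
\int_0^T\|v\|^2dt\le2T\|v(t_0)\|^2+T^2\int_0^T\|\dot v\|^2dt,\qquad t_0\in\{0,T\}. \tag{9}
$$

**Lemma 1.** *Let $aT<1$. Consider a sequence of admissible families starting at $x_0$, with $d\to0$ and bounded averaged control energy. Then their averaged Gram matrices $\Sigma_j$ are bounded, and every limit point satisfies (5c).*

*Proof.* Limit points satisfy (5c) by passing to the limit in (2). If the sequence were unbounded, a subsequence of $\Sigma_j/\operatorname{tr}\Sigma_j$ would converge to a matrix $\Sigma\ge0$ of trace one, satisfying (5c) and $\|u\|_\Sigma=0$. By (9) with $t_0=0$ and by (6),

$$
\|x\|_\Sigma\le T\|\dot x\|_\Sigma\le aT\|x\|_\Sigma.
$$

Thus $\|x\|_\Sigma=0$, and then $\|\xi\|_\Sigma=0$. This contradicts $\operatorname{tr}\Sigma=1$. □

**Lemma 2.** *If $aT<1$, then $\ell(x_0,1/T)\le\tilde L_c(x_0,T)$.*

*Proof.* Suppose the right side is finite. For $d=\epsilon=1/j$, choose an admissible family whose cost in Definition 1 is at most $\tilde L_c(x_0,T)+1/j$. The average of $\|x^i(T)\|^2$ then tends to zero.

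By Lemma 1, the averaged Gram matrices have a limit point $\Sigma$ satisfying (5c), with $\|u\|_\Sigma^2\le\tilde L_c(x_0,T)$. Equation (4) gives (5a). Applying (9) to $v=p'x$ with $t_0=T$, for each vector $p$, gives (5b) with $\omega=1/T$. □

## 5 Trajectories with a Prescribed Gram Matrix

The results of this section will be applied to a subsystem of (1). We therefore consider an arbitrary system $\dot x=A_0x+B_0w$ with $n\ge1$ states, and put

$$
\zeta=(x,w)\in\mathbf R^N,\qquad E=[I\ \ 0],\qquad F=[A_0\ \ B_0].
$$

A *loop* is a trajectory whose initial and final states are zero. Let $\mathcal G_T$ consist of all sums of one Gram matrix of a trajectory from $x_0$ to $0$ and finitely many Gram matrices of loops, all on $[0,T]$. Every member of $\mathcal G_T$ satisfies (5a).

The first lemma replaces averaging by concatenation in time, in the spirit of [20].

**Lemma 3.** *(i) The set $\mathcal G_T$ is convex. Each of its members is the Gram matrix of a single trajectory from $x_0$ to $0$ on $[0,(N^2+1)T]$.*

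*(ii) If $S\ge0$ and $ES=0$, then for every $T>0$, the matrix $S$ is a limit of Gram matrices of loops on $[0,T]$.*

*Proof.* Scalar multiples of loops are loops, and so is the difference of two trajectories with the same endpoints. Convexity therefore follows from

$$
\lambda\operatorname{Gr}(\zeta^1)+(1-\lambda)\operatorname{Gr}(\zeta^2)=\operatorname{Gr}(\lambda\zeta^1+(1-\lambda)\zeta^2)+\lambda(1-\lambda)\operatorname{Gr}(\zeta^1-\zeta^2).
$$

By Carathéodory's theorem for cones, at most $N^2$ loops are needed in any sum. Running them in succession after the state has reached zero proves (i).

For (ii), write $S=\operatorname{diag}(0,\sum_{j\ge1}w_jw_j')$. Starting from the zero state, apply

$$
w(t)=\sqrt{2/T}\sum_jw_j\sin(2\pi jlt/T),
$$

where $l$ is a positive integer. Then $\int ww'dt=\sum_jw_jw_j'$, and the state tends uniformly to zero as $l\to\infty$. The final state lies in the controllable subspace, so it can be cancelled by an additional input whose norm tends to zero. □

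**Lemma 4.** *Let $\bar\Sigma>0$ satisfy (5a), and put $\bar X=E\bar\Sigma E'$. Suppose that any two states $x_a,x_b$ can be joined in time $\delta$ by a trajectory with*

$$
\int_0^\delta\zeta'\bar\Sigma^{-1}\zeta\,dt\le c\delta\left(x_a'\bar X^{-1}x_a+x_b'\bar X^{-1}x_b\right). \tag{10}
$$

*Then $\bar\Sigma\in\mathcal G_T$ for $T=(12nc+2)\delta$.*

*Proof.* Use the norm $|S|=\|\bar\Sigma^{-1/2}S\bar\Sigma^{-1/2}\|$ on symmetric matrices. Let $\mathcal A$ be the affine space of symmetric solutions of (5a).

**Claim.** Every $\Sigma\in\mathcal A$ with $|\Sigma-\bar\Sigma|\le1/2$ is at distance at most $1/4$ from $\mathcal G_T$.

Put

$$
X=E\Sigma E',\qquad Y=\Sigma E'X^{-1},\qquad\Phi(t)=e^{FYt},\qquad\theta=12nc\delta.
$$

Since $EY=I$, the function $Y\Phi(t)v$ is a trajectory with initial state $v$. The matrix $S=\Sigma-YXY'$ satisfies $S\ge0$ and $ES=0$. By (5a), the derivative of $\Phi X\Phi'$ is $-\Phi x_0x_0'\Phi'$. Integrating this relation, and then averaging over the upper limit of integration, gives

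$$
X=\int_0^\theta\Phi x_0x_0'\Phi'dt+\Phi(\theta)X\Phi(\theta)', \tag{11}
$$

$$
X=\int_0^\theta\Big(1-\frac t\theta\Big)\Phi x_0x_0'\Phi'dt+\frac1\theta\int_0^\theta\Phi X\Phi'dt. \tag{12}
$$

We construct two kinds of trajectories. Each joining segment minimizes the left side of (10), and so depends linearly on its endpoints.

- For $s\in[0,\theta]$, follow $Y\Phi(t)x_0$ until time $s$, join the resulting state to zero, and remain there.
- Write $X=\sum_jv_jv_j'$. For each $j$, join $0$ to $v_j/\sqrt\theta$, follow $Y\Phi(t)v_j/\sqrt\theta$ for time $\theta$, and join the resulting state to zero.

Average the Gram matrices of the first kind uniformly over $s$, and add those of the second kind. By (12), the result is $YXY'+R$, where $R\ge0$ comes from the joining segments. By (10) and (11),

$$
|R|\le\operatorname{tr}(\bar\Sigma^{-1}R)\le\frac{2c\delta}\theta\operatorname{tr}(\bar X^{-1}X)\le\frac{3nc\delta}\theta=\frac14.
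$$

By both parts of Lemma 3, the matrix $\Sigma+R=YXY'+R+S$ lies in the closure of $\mathcal G_T$. This proves the claim.

Suppose now that $\bar\Sigma\notin\mathcal G_T$. Since $\mathcal G_T$ is a nonempty convex subset of $\mathcal A$, there is a linear functional of norm one on $\mathcal A-\bar\Sigma$ which is nonpositive on $\mathcal G_T-\bar\Sigma$. It takes the value $1/2$ at some $\Sigma-\bar\Sigma$ of norm $1/2$. This $\Sigma$ is at distance at least $1/2$ from $\mathcal G_T$, contrary to the claim. □

To verify (10), we need a one dimensional inequality of Lions–Nečas type. In the rest of this section, norms of functions are $\mathbf L_2$ norms, and constants denoted $c$ may change from line to line.

**Lemma 5.** *Let $e$ and $g$ be matrices such that $e$ is injective and $\lambda e+g$ is injective for every complex $\lambda$. There is a constant $c$ with the following property. Let $\mu>0$, and suppose*

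$$
e\dot\phi+\mu g\phi=h_0+\dot h_1
$$

*on a bounded interval of length at least $1/\mu$, where $\phi,h_1\in H^1$ and $h_0\in\mathbf L_2$. Then*

$$
\mu\|\phi\|\le c\,(\|h_0\|+\mu\|h_1\|).
$$

*Proof.* Cover the interval by subintervals of length $1/\mu$, with overlap at most two almost everywhere. After rescaling time, it suffices to treat $\mu=1$ on $[0,1]$.

Let $e^+$ be a left inverse of $e$, and put $W=-e^+g$. Variation of constants applied to $\phi-e^+h_1$ gives

$$
\phi(t)=\exp(Wt)v+\psi(t),\qquad\|\psi\|\le c(\|h_0\|+\|h_1\|),
$$

for some vector $v$. Substitution yields

$$
(eW+g)\exp(Wt)v=h_0-g\psi+\frac d{dt}(h_1-e\psi).
$$

The right side has $H^{-1}(0,1)$ norm at most $c(\|h_0\|+\|h_1\|)$.

The linear map from $v$ to the left side is injective. Otherwise its kernel, which is $W$-invariant, would after complexification contain an eigenvector of $W$, and this vector would be annihilated by some $\lambda e+g$. As the domain is finite dimensional, $\|v\|\le c(\|h_0\|+\|h_1\|)$. □

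The next lemma is the central step.

**Lemma 6.** *Let $\Sigma(\omega)>0$ be a semialgebraic function which satisfies (5a) and (5b) for all large $\omega$. Put*

$$
\bar\Sigma(\omega)=\int_1^2\Sigma(s\omega)\,ds.
$$

*Then for all large $\omega$, the hypothesis of Lemma 4 holds for $\bar\Sigma(\omega)$ with $\delta=1/\omega$ and with $c$ independent of $\omega$.*

*Proof.* **Step 1: an adapted basis.** The matrix $\Sigma(\omega)^{1/2}$ is semialgebraic. For $v\ne0$, let $\nu(v)$ be the leading exponent in the Puiseux expansion of $\Sigma(\omega)^{1/2}v$, and put $\nu(0)=-\infty$. Define

$$
J_\omega:\mathbf R^N\to\mathcal H=\mathbf L_2([1,2];\mathbf R^N),\qquad(J_\omega v)(s)=\Sigma(s\omega)^{1/2}v.
$$

Then $\langle J_\omega v,J_\omega\tilde v\rangle=v'\bar\Sigma(\omega)\tilde v$. For $v\ne0$, the function $\omega^{-\nu(v)}J_\omega v$ converges in $\mathcal H$ to a nonzero constant vector times $s^{\nu(v)}$. We call such a function a *monomial* of degree $\nu(v)$. Monomials of different degrees are linearly independent.

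As $\alpha$ varies, the sets $\{p:\nu(E'p)\le\alpha\}$ and $\{p:\nu(F'p)\le\alpha\}$ form two chains of subspaces of $\mathbf R^n$. Any two chains have a common adapted basis. Thus there is a basis $p_1,\dots,p_n$ such that each subspace in either chain is spanned by part of it. Put

$$
\alpha_i=\nu(E'p_i),\qquad f_i=\nu(F'p_i)-\alpha_i.
$$

Condition (5b) gives $f_i\ge1$. Define

$$
e_i^\omega=\omega^{-\alpha_i}J_\omega E'p_i,\qquad g_i^\omega=\omega^{-\alpha_i-f_i}J_\omega F'p_i.
$$

Their limits $e_i$ and $g_i$ are monomials of degrees $\alpha_i$ and $\alpha_i+f_i$. Because the basis is adapted, leading terms of equal degree cannot cancel. Hence $e_1,\dots,e_n$ are linearly independent, and so are $g_1,\dots,g_n$.

Since $\bar\Sigma$ satisfies (5a),

$$
\omega^{f_j}\langle e_i^\omega,g_j^\omega\rangle+\omega^{f_i}\langle g_i^\omega,e_j^\omega\rangle=-\omega^{-\alpha_i-\alpha_j}(p_i'x_0)(p_j'x_0).
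$$

The case $i=j$ shows that $\omega^{-\alpha_i}p_i'x_0=O(\omega^{f_i/2})$. Dividing the general relation by $\omega^{f_j}$ and letting $\omega\to\infty$, we obtain

$$
\langle e_i,g_j\rangle=0\qquad\text{whenever }f_i<f_j. \tag{13}
$$

**Step 2: a matrix pencil for each time scale.** Fix a value $f$ taken by the $f_i$. Let $\Theta_f$ be the orthogonal projection of $\mathcal H$ with kernel

$$
\mathcal N_f=\operatorname{span}\{e_i:f_i<f\}+\operatorname{span}\{g_i:f_i>f\}.
$$

The vectors $\Theta_fe_i$ with $f_i=f$ are independent. Indeed, a dependence would equate a nonzero combination of the $e_i$ with $f_i\le f$ to a combination of the $g_j$ with $f_j>f$, contrary to (13). In the same way, the vectors $\Theta_fg_i$ with $f_i=f$ are independent.

Suppose that, after complexification,

$$
\sum_{f_i=f}v_i(\lambda e_i+g_i)\in\mathcal N_f
$$

for some $\lambda$ and some coefficients $v_i$, not all zero. Since $\mathcal N_f$ is spanned by monomials, it contains the component of highest degree of this sum. Since $f>0$, that component is a nontrivial combination of the $g_i$ alone. This contradicts the preceding paragraph.

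Therefore the maps $e$ and $g$ with columns $\Theta_fe_i$ and $\Theta_fg_i$, for $f_i=f$, satisfy the hypothesis of Lemma 5. They have finite dimensional range and do not depend on $\omega$.

**Step 3: an estimate for the dual system.** Let $p\in H^1([0,1/\omega];\mathbf R^n)$, and write $p(t)=\sum_i\omega^{-\alpha_i}\phi_i(t)p_i$. Put

$$
r=J_\omega(E'\dot p+F'p)=\sum_i\big(\dot\phi_ie_i^\omega+\omega^{f_i}\phi_ig_i^\omega\big).
$$

Let $r_0$ be the same sum with $e_i,g_i$ in place of $e_i^\omega,g_i^\omega$. Also put

$$
m_f=\omega^f\|(\phi_i)_{f_i=f}\|,\qquad m=\sum_fm_f.
$$

Below, $c$ is independent of $\omega$ and $p$, and $o(1)$ tends to zero as $\omega\to\infty$ uniformly in $p$.

The $e_i^\omega$ converge to independent vectors, and the $g_i^\omega$ converge. Hence, for large $\omega$,

$$
\|\dot\phi\|\le c(\|r\|+m),\qquad\|r_0\|\le c\|r\|+o(1)m. \tag{14}
$$

Applying $\Theta_f$ to the definition of $r_0$ gives

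$$
\sum_{f_i=f}\Theta_f(\dot\phi_ie_i+\omega^f\phi_ig_i)=\Theta_fr_0-\sum_{f_i<f}\omega^{f_i}\phi_i\Theta_fg_i-\frac d{dt}\sum_{f_i>f}\phi_i\Theta_fe_i.
$$

Since $f\ge1$, Lemma 5 applies with $\mu=\omega^f$. It yields

$$
\begin{aligned}
m_f&\le c\Big(\|r_0\|+\sum_{\tilde f<f}m_{\tilde f}+\sum_{\tilde f>f}\omega^{f-\tilde f}m_{\tilde f}\Big)\\
&\le c\Big(\|r\|+\sum_{\tilde f<f}m_{\tilde f}\Big)+o(1)m.
\end{aligned}
$$

Induction over the finitely many values of $f$, in increasing order, gives $m\le c\|r\|+o(1)m$. Thus $m\le c\|r\|$ for large $\omega$. By (14) and $f_i\ge1$,

$$
\omega\|\phi\|+\|\dot\phi\|\le c\|r\|.
$$

At each $t\in[0,1/\omega]$, we have $\sum_i\phi_i(t)^2\le2\omega\|\phi\|^2+2\omega^{-1}\|\dot\phi\|^2$. Moreover, $p(t)'\bar Xp(t)$ is the squared norm of $\sum_i\phi_i(t)e_i^\omega$. It follows that

$$
\max_t\,p(t)'\bar Xp(t)\le\frac c\omega\big\|\bar\Sigma^{1/2}(E'\dot p+F'p)\big\|^2. \tag{15}
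$$

**Step 4: duality.** By (15), the rule

$$
\bar\Sigma^{1/2}(E'\dot p+F'p)\longmapsto p(1/\omega)'x_b-p(0)'x_a
$$

defines a linear functional on a subspace of $\mathbf L_2[0,1/\omega]$. Its squared norm is at most $c\omega^{-1}(x_a'\bar X^{-1}x_a+x_b'\bar X^{-1}x_b)$. Represent it by a function $\eta$ of the same norm, and put $\zeta=\bar\Sigma^{1/2}\eta$. Then

$$
\int_0^{1/\omega}(\dot p'E\zeta+p'F\zeta)\,dt=p(1/\omega)'x_b-p(0)'x_a\qquad\text{for all }p\in H^1.
$$

This says that $E\zeta$ has derivative $F\zeta$ and endpoint values $x_a,x_b$. Hence $\zeta$ is the required trajectory, and the bound on $\eta$ is (10). □

## 6 Main Results on Possible Controllability

### 6.1 General Families of IQCs

**Theorem 2.** *Consider the uncertain system (1), (2) under Assumptions 1 and 2. For $x_0\ne0$, the following statements are equivalent.*

*(i) The state $x_0$ is differentially possibly controllable.*

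*(ii) $\tilde L_c^1(x_0,T)<\infty$ for every $T>0$.*

*(iii) For every $\omega>0$, conditions (5a)–(5c) have a solution $\Sigma\ge0$.*

*When they hold, there are a rational number $\gamma\ge1$ and positive constants $c_0,c$, depending on the system and on $x_0$, such that $\ell(x_0,\omega)\sim c_0\omega^\gamma$ as $\omega\to\infty$ and*

$$
\ell(x_0,1/T)\le\tilde L_c(x_0,T)\le\tilde L_c^1(x_0,T)\le c\,\ell(x_0,1/T) \tag{16}
$$

*for all sufficiently small $T>0$.*

*Proof.* Clearly (ii) implies (i). Lemma 2 and monotonicity in $\omega$ show that (i) implies (iii), and give the first inequality in (16).

Now suppose (iii) holds. The function $\ell(x_0,\cdot)$ is finite and semialgebraic. Its Puiseux expansion and (8) give $\ell(x_0,\omega)\sim c_0\omega^\gamma$, with $c_0>0$ and rational $\gamma\ge1$. The feasible matrices may be singular, so we perform a facial reduction (compare [21]) before using Lemma 6.

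By convexity, for each $\omega$ there is a feasible matrix whose range contains the ranges of all the others. This maximal range decreases with $\omega$, and therefore equals a fixed subspace $\mathcal V$ for large $\omega$. Mixing a near minimizer with a small proportion of a feasible matrix of range $\mathcal V$ gives a feasible $\Sigma$ with

$$
\operatorname{im}\Sigma=\mathcal V,\qquad\|u\|_\Sigma^2\le2\ell(x_0,\omega).
$$

Select such a matrix $\Sigma=\Sigma(\omega)$ semialgebraically.

Put $\mathcal Y=E\mathcal V$, $P=P_{\mathcal Y}$ and $L=\Sigma^{1/2}$, so that $PEL=0$. Multiplying (5a) by $P$ on both sides gives $Px_0=0$. Multiplying it by $P$ on the left then gives $PF\Sigma E'=0$. Let $\Theta$ be the orthogonal projection onto $\operatorname{im}(LF'P)$, and split

$$
\Sigma=\Sigma^0+S,\qquad\Sigma^0=L(I-\Theta)L,\qquad S=L\Theta L.
$$

Both terms are positive semidefinite and semialgebraic in $\omega$. Since $EL\Theta=0$, we have $ES=0$. Hence $\Sigma^0$ satisfies (5a), and $E\Sigma^0=E\Sigma$.

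The matrix $\Sigma^0$ also satisfies (5b). Given $p$, choose $v$ with $LF'Pv=\Theta LF'p$. Applying (5b) for $\Sigma$ to the vector $p-Pv$ gives

$$
p'F\Sigma^0F'p=\|LF'(p-Pv)\|^2\ge\omega^2\|LE'(p-Pv)\|^2=\omega^2p'E\Sigma^0E'p.
$$

The range of $\Sigma^0$ is

$$
\mathcal V_0=L\ker(PFL)=\mathcal V\cap\ker(PF),
$$

which does not depend on $\omega$. Moreover, $E\mathcal V_0=\mathcal Y$ and $F\mathcal V_0\subset\mathcal Y$. We can therefore choose fixed coordinates $(x,w)$ on $\mathcal V_0$, with $x=E\zeta\in\mathcal Y$, in which $F\zeta=A_0x+B_0w$. Every trajectory of this subsystem is a trajectory of (1). In these coordinates, $\Sigma^0(\omega)$ is positive definite and satisfies the hypotheses of Lemma 6.

By Lemmas 6, 4 and 3(i), the matrix $\int_1^2\Sigma^0(s\omega)ds$ is the Gram matrix of a single trajectory from $x_0$ to $0$ of duration $O(1/\omega)$. By Lemma 3(ii), we can append loops of duration $1/\omega$ whose Gram matrices tend to $\int_1^2S(s\omega)ds$. Thus there is a constant $c_1$ such that, for each large $\omega$, the matrix

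$$
\Sigma^*=\int_1^2\Sigma(s\omega)\,ds
$$

is a limit of Gram matrices of single trajectories from $x_0$ to $0$ on $[0,c_1/\omega]$.

The matrix $\Sigma^*$ satisfies (5c), and $\|u\|_{\Sigma^*}^2\le2\ell(x_0,2\omega)$. Since $\mathbf\Pi$ is bounded, the approximating trajectories eventually satisfy (2) with $q=1$ for any given $d>0$. Hence

$$
\tilde L_c^1(x_0,c_1/\omega)\le2\ell(x_0,2\omega).
$$

Setting $\omega=c_1/T$ and using $\ell(x_0,\omega)\sim c_0\omega^\gamma$ proves (16). Extending trajectories by zero proves (ii) for every $T$. □

**Corollary 1.** *Under Assumptions 1 and 2, the set $\mathcal C$ is a semialgebraic cone, and it is the same for averaged and standard IQCs. For rational data, membership in $\mathcal C$ is decidable.*

*Proof.* The cost for standard IQCs lies between $\tilde L_c$ and $\tilde L_c^1$. Condition (iii) is invariant under scaling of $x_0$, and quantifier elimination applies to it. □

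### 6.2 Structured Uncertainty

Now suppose Assumption 3 holds. Setting $\xi=\Delta z$ in (1) gives the matrices

$$
A_\Delta=A+B_2\Delta C_1,\qquad B_\Delta=B_1+B_2\Delta D_1,\qquad C_\Delta=C_2+D_2\Delta C_1.
$$

Starting from $\mathcal X_{-1}=\{0\}$, define for $i\ge0$

$$
\begin{aligned}
\mathcal Z_i&=C_1\mathcal X_{i-1}+\operatorname{im}D_1,\\
\mathcal X_i&=\mathcal X_{i-1}+A\mathcal X_{i-1}+\operatorname{im}B_1+B_2\mathbf\Delta\mathcal Z_i.
\end{aligned} \tag{17}
$$

Since $0\in\mathbf\Delta$, this is the same as

$$
\mathcal X_i=\mathcal X_{i-1}+\sum_{\Delta\in\mathbf\Delta}(A_\Delta\mathcal X_{i-1}+\operatorname{im}B_\Delta).
$$

The sequence is constant from $i=n-1$ onwards. Its limit is the smallest subspace which contains every $\operatorname{im}B_\Delta$ and is invariant under every $A_\Delta$. Write $P_i=P_{\mathcal X_i}$ and $R_i=P_{i-1}-P_i$. Thus $R_i$ projects onto $\mathcal X_i\cap\mathcal X_{i-1}^\perp$.

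**Theorem 3.** *Consider the uncertain system (1), (2) under Assumption 3.*

*(i) For $0<T<1/a$, a state is possibly controllable on $[0,T]$ if and only if it lies in $\mathcal X_{n-1}$. In particular, $\mathcal C=\mathcal X_{n-1}$.*

*(ii) There are constants $c,T_0>0$ such that, for all $x_0\in\mathcal C$ and $0<T\le T_0$,*

$$
\frac1c\sum_{i=0}^{n-1}\frac{\|R_ix_0\|^2}{T^{2i+1}}\le\tilde L_c(x_0,T)\le\tilde L_c^1(x_0,T)\le c\sum_{i=0}^{n-1}\frac{\|R_ix_0\|^2}{T^{2i+1}}. \tag{18}
$$

*(iii) There is a piecewise constant function $\hat\Delta:[0,1]\to\mathbf\Delta$, independent of $x_0$ and $T$, with the following property. For $T\le T_0$ and $\xi(t)=\hat\Delta(t/T)z(t)$, every $x_0\in\mathcal C$ can be steered exactly to zero in time $T$ with energy at most the right side of (18).*

*Proof.* We begin with the lower bound. Let $aT<1$, and let $\Sigma$ be feasible for $\omega=1/T$. By Assumption 3(b) and the definition of $\mathcal Z_i$,

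$$
\|P_{\mathbf\Delta\mathcal Z_i}\xi\|_\Sigma\le\kappa\|P_{\mathcal Z_i}z\|_\Sigma\le\kappa\|C_1\|\,\|P_{i-1}x\|_\Sigma.
$$

By (17), for $i\ge0$,

$$
P_i\dot x=P_iAP_{i-1}x+P_iB_2P_{\mathbf\Delta\mathcal Z_i}\xi.
$$

Hence $\|P_i\dot x\|_\Sigma\le a\|P_{i-1}x\|_\Sigma\le aT\|P_{i-1}\dot x\|_\Sigma$. Iterating, and using (7) and (8), we obtain

$$
\|P_{i-1}x_0\|^2\le\frac{2b^2a^{2i}T^{2i+1}}{(1-aT)^2}\|u\|_\Sigma^2,\qquad i\ge0. \tag{19}
$$

If $\tilde L_c(x_0,T)$ is finite, a feasible $\Sigma$ exists by Lemma 2. Letting $i\to\infty$ in (19) then gives $x_0\in\mathcal X_{n-1}$. Since $\|R_ix_0\|\le\|P_{i-1}x_0\|$, inequality (19) and Lemma 2 also give the lower bound in (18).

For the upper bound, we combine the time scaling used for fast controls [11,12] with a switching argument of the kind used in [8,9]. Restrict the system to $\mathcal X_{n-1}$, and put $S_T=\sum_iT^iR_i$. The substitution

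$$
x(t)=T^{1/2}S_T\hat x(t/T),\qquad u(t)=T^{-1/2}\hat u(t/T)
$$

preserves the control energy. It replaces $(A_\Delta,B_\Delta)$ by $(TS_T^{-1}A_\Delta S_T,B_\Delta)$ on $[0,1]$. Because $A_\Delta\mathcal X_i\subset\mathcal X_{i+1}$,

$$
TS_T^{-1}A_\Delta S_T\to\hat A_\Delta:=\sum_iR_{i+1}A_\Delta R_i\qquad\text{as }T\to0.
$$

The recursion gives

$$
\operatorname{im}R_0=\sum_\Delta\operatorname{im}B_\Delta,\qquad\operatorname{im}R_{i+1}=\sum_\Delta\hat A_\Delta\operatorname{im}R_i.
$$

Consider the span of the ranges of $GB_\Delta$, where $G$ runs through the group generated by the matrices $\exp(t\hat A_\Delta)$, $t\in\mathbf R$. This span contains every $\operatorname{im}B_\Delta$ and is invariant under every $\hat A_\Delta$. It is therefore the whole space, and finitely many group elements $G_1,G_2,\dots$ suffice.

Write $G_1,G_1^{-1}G_2,\dots$ as products of exponentials, inserting factors of zero duration for the required input matrices. This gives $\Delta_1,\dots,\Delta_l\in\mathbf\Delta$ and real numbers $t_1,\dots,t_l$ for which the matrices

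$$
\exp(-t_1\hat A_{\Delta_1})\cdots\exp(-t_{j-1}\hat A_{\Delta_{j-1}})B_{\Delta_j},\qquad j=1,\dots,l, \tag{20}
$$

together have full row rank. By analyticity, all $t_j$ can be taken positive. Since $S_\lambda\hat A_\Delta S_\lambda^{-1}=\lambda\hat A_\Delta$ and $S_\lambda B_\Delta=B_\Delta$, they can be rescaled to have sum one.

Let $\hat\Delta$ take the values $\Delta_j$ on successive intervals of lengths $t_j$. By (20), the null controllability Gramian of the limiting time-varying system is positive definite. By continuity, the Gramians of the scaled systems are uniformly positive definite for small $T$. Thus $x_0$ can be steered to zero with energy at most

$$
c\|T^{-1/2}S_T^{-1}x_0\|^2=c\sum_iT^{-2i-1}\|R_ix_0\|^2.
$$

By Assumption 3(a), this trajectory satisfies (2) with $q=1$, even for $d=0$. This proves (ii) and (iii). Extending the trajectory by zero completes the proof of (i). □

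**Remark 2.** For a nonzero $x_0\in\mathcal C$, the energy exponent is $2i+1$, where $i\le n-1$ is the first index with $x_0\in\mathcal X_i$.

In the block diagonal case, the subspaces can be read from a graph. Partition $B_2,C_1,D_1,D_2$ into blocks $B_{2j},C_{1j},D_{1j},D_{2j}$, and take vertices $u,1,\dots,k,y$. Draw an edge from $l$ to $j$ when the transfer function from $\xi_l$ to $z_j$ is nonzero. Define edges leaving $u$ and entering $y$ in the same way. The length of an edge is the least $\rho\ge0$ for which the coefficient of $s^{-\rho}$ in its transfer function is nonzero.

Let $\delta_j$ be the distance from $u$ to $j$. Let $J_c$ be the set of blocks reachable from $u$, and $J_o$ the set of blocks from which $y$ is reachable.

**Corollary 2.** *In the block diagonal case,*

$$
\mathcal X_i=\sum_{0\le l\le i}A^l\operatorname{im}B_1+\sum_{j\in J_c}\ \sum_{0\le l\le i-\delta_j}A^l\operatorname{im}B_{2j}.
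$$

*In particular, $\mathcal C$ is the controllable subspace of $A$ with input matrices $B_1$ and $B_{2j}$, $j\in J_c$.*

*Proof.* The formula holds for $i=-1$. Suppose it holds for $i-1$. Then $\mathcal Z_i$ has a nonzero projection on block $j$ exactly when some path from $u$ to $j$ has length at most $i$. By Remark 1, $\mathbf\Delta\mathcal Z_i$ is the sum of the blocks with $\delta_j\le i$. Substitution in (17) completes the induction. □

For $k=1$, the set $J_c$ is nonempty exactly when $H\not\equiv0$. Corollary 2 then gives Theorem 1.

## 7 Kalman Decompositions

We first extend the unobservability result of [4] to structured uncertainty.

**Theorem 4.** *Suppose Assumption 3 holds and $aT<1$. Then $\mathcal U$ is the largest subspace which is invariant under every $A_\Delta$ and is annihilated by every $C_\Delta$, $\Delta\in\mathbf\Delta$.*

*Proof.* Call this subspace $\mathcal N$. If $x_0\in\mathcal U$, then $y=0$ for every piecewise constant uncertainty with values in $\mathbf\Delta$. Hence

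$$
C_{\Delta_0}\exp(t_1A_{\Delta_1})\cdots\exp(t_lA_{\Delta_l})x_0=0
$$

for all choices of the matrices and all small positive $t_j$. Differentiating at zero gives $C_{\Delta_0}A_{\Delta_1}\cdots A_{\Delta_l}x_0=0$. Thus $x_0\in\mathcal N$.

Conversely, let $x_0\in\mathcal N$. Put $P=P_{\mathcal N}$ and $\mathcal W=\mathbf\Delta(C_1\mathcal N)$. Since $0\in\mathbf\Delta$,

$$
A\mathcal N+B_2\mathcal W\subset\mathcal N,\qquad C_2\mathcal N=0,\qquad D_2\mathcal W=0.
$$

If $x_0\notin\mathcal U$, there are admissible families with $u=0$ and $d\to0$ whose output energies stay bounded away from zero. Lemma 1 gives a limit point $\Sigma$ satisfying (5c), with $\|u\|_\Sigma=0$ and $\|y\|_\Sigma>0$. Assumption 3(b) gives $\|P_{\mathcal W}\xi\|_\Sigma\le\kappa\|C_1\|\|Px\|_\Sigma$. Since $Px_0=0$, inequality (9) now gives

$$
\|Px\|_\Sigma\le T\|P\dot x\|_\Sigma\le aT\|Px\|_\Sigma.
$$

Hence $\|Px\|_\Sigma=\|P_{\mathcal W}\xi\|_\Sigma=0$, and so $\|y\|_\Sigma=0$. This is a contradiction. □

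By Theorems 3 and 4, one basis adapted to $\mathcal C$ and $\mathcal U$ puts all of the triples $(C_\Delta,A_\Delta,B_\Delta)$ into the four block Kalman pattern.

For the rest of this section, consider the block diagonal case. Applying Corollary 2 to the transposed system shows that $\mathcal U$ is the unobservable subspace of $A$ with output matrices $C_2$ and $C_{1j}$, $j\in J_o$. No edge leads from $\{u\}\cup J_c$ to a block outside $J_c$, and no edge leads from a block outside $J_o$ to $J_o\cup\{y\}$. Each uncertainty block therefore falls into one of four cases.

| Case | $j\in J_c$ | $j\in J_o$ | Relation to $\mathcal C$ | Relation to $\mathcal U$ |
|---|---|---|---|---|
| 1 | no | no | $C_{1j}\mathcal C=0,\ D_{1j}=0$ | $\operatorname{im}B_{2j}\subset\mathcal U,\ D_{2j}=0$ |
| 2 | no | yes | $C_{1j}\mathcal C=0,\ D_{1j}=0$ | $C_{1j}\mathcal U=0$ |
| 3 | yes | no | $\operatorname{im}B_{2j}\subset\mathcal C$ | $\operatorname{im}B_{2j}\subset\mathcal U,\ D_{2j}=0$ |
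| 4 | yes | yes | $\operatorname{im}B_{2j}\subset\mathcal C$ | $C_{1j}\mathcal U=0$ |

For $k=1$, these are the four cases of [1]. Keeping only the blocks in Case 4 gives a well defined uncertain system on $\mathcal C/(\mathcal C\cap\mathcal U)$, which we call the *reduced model*.

**Theorem 5.** *Consider the block diagonal case with $aT<1$, zero initial state, and the constraints (2) with $q=1$ and $d=0$. Then the original and reduced models have the same set of input-output pairs $(u,y)$ on $[0,T]$.*

*Proof.* Take an admissible trajectory of the original model, and put $P=P_{\mathcal C}$. Then

$$
P\dot x=PAPx+\sum_{j\notin J_c}PB_{2j}\xi_j,\qquad z_j=C_{1j}Px\quad(j\notin J_c).
$$

In the $\mathbf L_2$ norm, the constraints and (9) give $\|Px\|\le T\|P\dot x\|\le aT\|Px\|$. Hence $x(t)\in\mathcal C$, and $z_j=0$, $\xi_j=0$ for $j\notin J_c$.

The blocks in Case 3 act only in $\mathcal C\cap\mathcal U$ and have no direct effect on $y$. The class of $x$ in the quotient therefore solves the reduced model, with the same $u$ and $y$ and the same signals in the retained blocks.

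Conversely, an admissible trajectory of the reduced model lifts to one of the original model by setting $\xi_j=0$ in every deleted block. □

## 8 Illustrative Examples

### 8.1 Example 1: The Effect of Structure

For $n\ge3$, consider

$$
\dot x_1=u,\qquad\dot x_{j+1}=\xi_j,\qquad z_j=x_j,\qquad j=1,\dots,n-1,
$$

with the constraints (3). Here $\delta_j=j$, so $\mathcal C=\mathbf R^n$. The last unit vector has energy exponent $2n-1$, which is the largest value allowed by Theorem 3.

If the last uncertainty output is changed to $z_{n-1}=x_n$, that block is no longer reachable from $u$, and $\mathcal C=\{x:x_n=0\}$. In both versions, merging the constraints into a single IQC gives $\mathcal C=\mathbf R^n$ with exponent at most $3$. Thus an unstructured description can misstate both the set and the energy.

### 8.2 Example 2: All Four Cases at Once

Let $\dot x_j=\xi_j+b_ju$ and $z_j=x_j$ for $j=1,\dots,4$, with the constraints (3). Take $(b_1,\dots,b_4)=(1,1,0,0)$ and $y=x_1+x_3$. Then $J_c=\{1,2\}$ and $J_o=\{1,3\}$. Each part of the Kalman decomposition carries one uncertainty block, as anticipated in [1, Section 7].

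### 8.3 Example 3: A Cone Which Is Not a Subspace

Let $\dot x=\xi$ and $z=(u,x)$, with $u,x\in\mathbf R^n$. Given symmetric matrices $Q_1,\dots,Q_k$, take the integrands

$$
\|\xi\|^2-\|u\|^2,\qquad-2x'Q_j\xi\quad(j=1,\dots,k).
$$

Assumptions 1 and 2 hold. Conditions (5a) and (5c) force $x_0'Q_jx_0\le0$ for all $j$. Conversely, when these inequalities hold, the input $u=\xi=-x_0/T$ is admissible and steers $x_0$ to zero. Hence

$$
\mathcal C=\{x_0:x_0'Q_jx_0\le0,\ j=1,\dots,k\}.
$$

Thus every cone defined by finitely many nonstrict homogeneous quadratic inequalities occurs, and the subspace conclusion of Theorem 3 fails under Assumptions 1 and 2 alone.

### 8.4 Example 4: Every Rational Exponent

Take the system of Example 3 with $n=1$, and let $\beta\ge1$ be rational. Use the integrands

$$
\xi^2-\beta^{-1}\sigma^{\beta-1}u^2-(1-\beta^{-1})\sigma^{-1}x^2,\qquad\sigma>0,
$$

each scaled so that its matrix has norm one. Assumptions 1 and 2 hold. Optimizing over $\sigma$ shows that (5c) is equivalent to

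$$
\|\xi\|_\Sigma\le\|u\|_\Sigma^{1/\beta}\|x\|_\Sigma^{1-1/\beta}.
$$

For $x_0\ne0$, condition (5a) forces $\|x\|_\Sigma>0$, and (7) gives

$$
\|u\|_\Sigma^2\ge\|\xi\|_\Sigma^2\left(\frac{\|\xi\|_\Sigma}{\|x\|_\Sigma}\right)^{2\beta-2}\ge\tfrac12x_0^2\,\omega^{2\beta-1}.
$$

Equality holds for the Gram matrix on $[0,\infty)$ of $x=x_0e^{-\omega t}$, $\xi=-\omega x$, $u=\omega^\beta x$. By Theorem 2, $\tilde L_c(x_0,T)$ has order $T^{-(2\beta-1)}$. Every rational exponent $\gamma\ge1$ therefore occurs, even with one state.

## 9 Conclusions and Future Research

For bounded semialgebraic families of static IQCs with finite gain, a one parameter convex program determines the differentially possibly controllable states and the order of their short horizon energy. Averaging affects neither. When the IQCs are adapted to a set of matrices, both are given by a subspace recursion, and the Kalman decomposition of [1] extends to structured uncertainty.

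The exact leading constant of the possible controllability function is not determined here. Nor is the possibly controllable set on long horizons, where the uncertainty may bring additional states to the origin without help from the control.

## References

[1] I. R. Petersen. A Kalman decomposition for possibly controllable uncertain linear systems. *Automatica* 49(8):2474–2482, 2013. arXiv:1108.0488.

[2] I. R. Petersen. A notion of possible controllability for uncertain linear systems with structured uncertainty. *Automatica* 45(1):134–141, 2009.

[3] I. R. Petersen. Robust unobservability for uncertain linear systems with structured uncertainty. *IEEE Trans. Automat. Control* 52, 2007.

[4] I. R. Petersen. A Kalman decomposition for robustly unobservable uncertain linear systems. *Systems Control Lett.* 57, 2008.

[5] A. V. Savkin and I. R. Petersen. An uncertainty averaging approach to optimal guaranteed cost control of uncertain systems with structured uncertainty. *Automatica* 31, 1995.

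[6] C. L. Beck and J. Doyle. A necessary and sufficient minimality condition for uncertain systems. *IEEE Trans. Automat. Control* 44, 1999.

[7] C. L. Beck and R. D'Andrea. Noncommuting multidimensional realization theory: minimality, reachability, and observability. *IEEE Trans. Automat. Control* 49, 2004.

[8] Z. Sun, S. S. Ge and T. H. Lee. Controllability and reachability criteria for switched linear systems. *Automatica* 38, 2002.

[9] G. Xie and L. Wang. Controllability and stabilizability of switched linear-systems. *Systems Control Lett.* 48, 2003.

[10] K. Murota and T. Soma. Quiver semistability and structured Kalman decompositions for networked linear dynamical systems. arXiv:2608.29871.

[11] T. I. Seidman. How violent are fast controls? *Math. Control Signals Systems* 1, 1988.

[12] F. Marbach. Time-iteration methods for controllability. arXiv:2602.19272.

[13] J. Sun. Linear quadratic optimal control problems with fixed terminal states and integral quadratic constraints. arXiv:1705.03656.

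[14] K. Beauchard and F. Marbach. Quadratic obstructions to small-time local controllability for scalar-input differential systems. arXiv:1705.07991.

[15] T. Gherdaoui. Quadratic obstructions to small-time local controllability for multi-input systems. arXiv:2412.17384.

[16] S. You, A. Gattami and J. C. Doyle. Primal robustness and semidefinite cones. arXiv:1503.07561.

[17] B. Bamieh. Linear-quadratic problems in systems and controls via covariance representations and linear-conic duality: finite-horizon case. arXiv:2401.01422.

[18] T. Iwasaki, S. Hara and A. L. Fradkov. Time domain interpretations of frequency domain inequalities on (semi)finite ranges. *Systems Control Lett.* 54(7):681–691, 2005.

[19] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[20] A. Megretski and S. Treil. Power distribution inequalities in optimization and robustness of uncertain systems. *J. Math. Systems Estim. Control* 3, 1993.

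[21] J. M. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. *J. Austral. Math. Soc. Ser. A* 30, 1981.
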